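# Doubling Is Not Enough: The State Cost of Unitary ReLU RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Emami, Sahraee-Ardakan, Rangan and Fletcher showed that a contractive ReLU recurrent network with $n$ states is matched, on inputs of a prescribed bounded size, by a unitary RNN (URNN) with $2n$ states. We determine how far this theorem can be improved. Without the input bound it is false: the optimal worst-case number of states is exactly $3n-2$ for every $n\ge3$. Doubling also fails for Gaussian random networks. If only arbitrarily accurate approximation is required, the example used to show that $2n$ is tight collapses to $n+1$ states. However, the optimal worst-case count for approximation is exactly $2n-1$, and almost every network with at least two inputs needs more than $2n-2\sqrt n$ states. None of the lower bounds restricts the size of the URNN's input weights, output weights or biases.

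## 1 Introduction

Unitary RNNs [1] prevent exploding gradients by using an orthogonal transition matrix. Emami et al. [2] asked what this constraint costs in expressiveness. Their answer for contractive ReLU networks is a factor of two in the number of states. They embed the transition matrix in an orthogonal matrix of twice the size and silence the new units with a large negative bias.

That bias depends on a bound on the inputs. The bound is a hypothesis of their Theorem 3.1, although their abstract and introduction state the result without it. Their converse concerns exact equality and uses a diagonal transition matrix. This leaves two natural ways to improve their theorem: remove the input bound, or save states by accepting an arbitrarily small error.

We prove three results.

1. **Unrestricted inputs cost a factor of three.** Every contractive ReLU RNN with $n\ge2$ states and $m$ inputs has an equivalent URNN with at most $\min\{3n-2,\,2n+m\}$ states. For $n\ge3$ and $m\ge2$, some require $\min\{3n-2,\,2n+m-1\}$.
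2. **The failure of doubling is not exceptional.** Suppose the input matrix has rank $n$. Almost every positive transition matrix requires $5n/2-O(\sqrt n)$ states, and a Gaussian one requires $(2+c)n$ with high probability.
3. **Approximation costs exactly $2n-1$ states in the worst case.** Almost every network with $m\ge2$ needs more than $2n-2\sqrt n$. Triangular networks need only $n+1$.

### Prior work

The closest work is [2], whose construction is a form of Halmos's unitary dilation [3]. We know of no later improvement of its state counts. Kerg et al. [4] address the expressiveness of URNNs by enlarging the class of transition matrices.

Several of our tools are established. Reading weights from the hyperplanes where a ReLU network bends is standard in identifiability theory [5, 6]. Passing to limits of these hyperplanes when weights diverge appears in the study of shallow networks by Dereich, Jentzen and Kassing [7]. Our triangular completion is an isometric version of the completion theorems of Arveson [8] and Parrott [9], and we prove the form we need.

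The new steps are a Borsuk–Ulam argument that forces additional active states, and a descent over time that controls approximating networks whose units change roles with the input history.

## 2 RNNs and Notions of Equivalence

**RNNs.** Let $\phi(z)=\max\{z,0\}$, applied entrywise. The *target* is
$$h^{(t)}=\phi(Wh^{(t-1)}+Fx^{(t)}+b),\qquad y^{(t)}=Ch^{(t)},\qquad h^{(-1)}=0,$$
where $h^{(t)}\in\mathbb R^n$, $x^{(t)}\in\mathbb R^m$, $n\ge2$ and $t=0,\dots,T-1$. Norms are Euclidean or spectral unless marked otherwise. The target is *contractive* if $\|W\|<1$. It is *nondegenerate* if the rows $f_1,\dots,f_n$ of $F$ are nonzero and pairwise nonparallel, and $C$ has no zero column. For $m\ge2$, almost every target is nondegenerate.

A URNN with $N$ states is
$$g^{(t)}=\phi(Ug^{(t-1)}+Gx^{(t)}+d),\qquad \hat y^{(t)}=Rg^{(t)},$$
with $U$ real orthogonal, as in [2]. Our constructions start from the zero state. Our lower bounds allow any initial state.

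**Equivalence and approximation.** Two networks are *equivalent* if their outputs agree on all input sequences. The target is *approximable with $N$ states* if some sequence of $N$-state URNNs has outputs converging to the target's for almost every input sequence.

**Unit singular values.** Let $\kappa(W)$ be the largest multiplicity of $1$ as a singular value of $D_1WD_2$, over all real diagonal $D_1,D_2$.

**Lemma 2.1.**

(a) *If $U$ is orthogonal and $P\in\mathbb R^{N\times p}$, $Q\in\mathbb R^{N\times q}$ have orthonormal columns, then $P^\top UQ$ has at least $p+q-N$ singular values equal to $1$.*

(b) *We always have $\kappa(W)\le\operatorname{rank}W$. For almost every $W$, we have $\kappa(W)<2\sqrt n$.*

*Proof.* See Appendix B.1.

## 3 Equivalence Results for Unrestricted Inputs

We begin with the constructions.

**Theorem 3.1.** *Every contractive target is equivalent, for all $T$ simultaneously, to a URNN with at most $\min\{3n-2,\,2n+m\}$ states. If $b=0$, the URNN can be taken without bias.*

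*Proof.* See Appendix A.1.

An orthogonal matrix cannot dissipate energy, so the activation must do it. Without a dominating bias, one ReLU removes only the negative part of a signal. A second stage can negate the remainder and remove it, which gives about $3n$ states. Alternatively, $m+1$ extra units can maintain a running bound on the state and take the place of the bias.

The converse shows that these constructions are essentially optimal.

**Theorem 3.2.** *Let $n\ge3$, $m\ge2$ and $T\ge3$. There is a contractive target with one output and no bias for which every equivalent URNN has at least $\min\{3n-2,\,2n+m-1\}$ states.*

*Proof.* See Appendices B.2 and B.3.

The worst-case cost is therefore exactly $3n-2$ when $m\ge n-1$, and it is determined to within one state for every $m\ge2$. The smallest example is
$$y^{(t)}=\phi\big(x_1^{(t)}+\tfrac16y^{(t-1)}\big)+\phi\big(x_2^{(t)}+\tfrac16y^{(t-1)}\big)+\phi\big(-x_1^{(t)}-x_2^{(t)}+\tfrac16y^{(t-1)}\big).$$
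It has three states, and its smallest equivalent URNN has seven.

Networks with zero bias and zero initial state are positively homogeneous. For that class, $3n-2$ is thus also the exact cost on bounded inputs.

The obstruction is that opposite inputs drive a bias-free URNN into orthogonal states, and $U$ must keep them orthogonal. The target instead sends the corresponding states to positively correlated vectors. Extra units must cancel this correlation for every input direction, and the Borsuk–Ulam theorem shows that many are needed.

The obstruction also applies to typical transition matrices.

**Theorem 3.3.** *Let $T\ge3$, let $F$ have rank $n$, let $C$ have no zero column, and let $b$ be arbitrary.*

(a) *For almost every $W$ with positive entries, every equivalent URNN has more than $\frac52n-2\sqrt n-\frac12$ states.*

(b) *Let $W$ have independent $\mathcal N(0,\sigma^2/n)$ entries, with $\sigma>0$. With probability tending to one as $n\to\infty$, every equivalent URNN has at least $(2+c)n$ states, where $c>0$ is an absolute constant.*

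*Proof.* See Appendices B.2 and B.3.

For fixed $\sigma<1/2$, the matrix in (b) is contractive with probability tending to one.

## 4 Approximate Equivalence Results

Allowing a vanishing error can remove almost the whole cost of unitarity.

**Theorem 4.1.** *Every contractive target is approximable with $2n-1$ states. If $W$ is block triangular with diagonal blocks of size at most $s$, then $n+s$ states suffice. In both cases, for each input bound, convergence is uniform over all input sequences obeying that bound and over all times.*

*Proof.* See Appendix A.2.

The tightness example of [2] has $W=wI$, so it is approximable with $n+1$ states. The construction runs the blocks at widely separated scales. Each block discards energy into larger-scale blocks, where the disturbance is negligible. The price is a large dynamic range.

Dense feedback prevents this saving.

**Theorem 4.2.** *Let the target be nondegenerate, let $W$ have no zero entry, and let $T\ge n+1$. If the target is approximable with $N$ states, then*
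$$N\ge2n-\kappa(W).$$
*If $b=0$, this holds even when convergence is required only for almost every input sequence bounded by a fixed $M>0$.*

*Proof.* See Appendix B.4.

Taking $W=\mathbf 1\mathbf 1^\top/(2n)$ shows that $2n-1$ is optimal, already with two inputs and one output. By Lemma 2.1, almost every target with $m\ge2$ needs more than $2n-2\sqrt n$ states.

Mean-square convergence implies almost-everywhere convergence along a subsequence. Below the stated width, therefore, the infimum of the mean-square error under i.i.d. Gaussian inputs is strictly positive. Emami et al. observed a factor of about two in training. Theorem 4.2 shows that, for almost every target, a factor of $2-o(1)$ is necessary for vanishing error with any training method.

## 5 Conclusion

The worst-case state cost of making a contractive ReLU RNN unitary is $3n-2$ for equivalence on all inputs and $2n-1$ for approximation. The input bound in [2] is therefore essential, while its factor of two survives approximation.

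We leave a gap of one state when $2\le m\le n-2$, and we do not claim that the constants in Theorem 3.3 are sharp. Theorem 4.2 gives a positive error floor but does not estimate its size.

## Appendix A. Proofs of the Constructions

We use one rescaling throughout. If $W$ is contractive and not diagonal, then $\|DWD^{-1}\|$ is unbounded over positive diagonal $D$. By continuity, some such $D$ gives $A=DWD^{-1}$ of norm exactly $1$. Hence
$$A^\top A+\Delta^\top\Delta=I\quad\text{for some }\Delta\in\mathbb R^{(n-1)\times n}.\tag{1}$$
The state $Dh$ follows the recursion with parameters $(A,DF,Db)$ and is read out by $CD^{-1}$.

### A.1 Proof of Theorem 3.1

If $W$ is diagonal, put $E=(I-W^2)^{1/2}$ and $U=\begin{bmatrix}W&E\\-E&W\end{bmatrix}$. Give the second block no input or bias. Its preactivation is $-Eh\le0$, so it remains zero and $2n$ states suffice. From now on assume (1).

**Construction with $3n-2$ states.** Complete the orthonormal columns
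$$\begin{bmatrix}A&0\\ \Delta&0\\0&-I_{n-1}\end{bmatrix}$$
to an orthogonal matrix. Give input and bias only to the first block. By induction the state is $(Dh^{(t)},\,\phi(\Delta Dh^{(t-1)}),\,0)$, because the third block always receives a nonpositive vector.

**Construction with $2n+m$ states.** Use blocks of sizes $n$, $m+1$ and $n-1$. Let $e,e'$ be the normalized all-ones vectors of the last two blocks. Let the columns of $Q\in\mathbb R^{(m+1)\times m}$ be an orthonormal basis of $e^\perp$. Choose
$$\max\{\|W\|,\tfrac12\}<\lambda<\gamma<1,\qquad \sigma=\sqrt{1-\gamma^2},\qquad\eta=\min\{\gamma-\lambda,\ \sigma/\sqrt{n-1}\}.$$

Let $O$ be the rotation of the last two blocks with $Oe=\gamma e-\sigma e'$ and $Oe'=\sigma e+\gamma e'$, fixing the orthogonal complement of $e,e'$. Extend the isometry
$$(v,a,0)\mapsto(Av,\ O(a,\Delta v))$$
to an orthogonal $U$. Take $G=(DF;\,KQ;\,0)$ and $d=(Db;\,K\|b\|e;\,0)$, with $K>0$ chosen below.

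We prove by induction that the state has the form $(Dh^{(t)},a^{(t)},0)$ and that
$$\|D\|\,\|h^{(t)}\|\le\eta s_t,\qquad\text{where } s_t=e^\top a^{(t)}.$$
Both statements hold at $t=-1$. Assume them at $t-1$, so that $\|\Delta Dh^{(t-1)}\|\le\eta s_{t-1}$.

The first block updates correctly. Each preactivation in the third block is at most $(\eta-\sigma/\sqrt{n-1})s_{t-1}\le0$. The preactivation $z$ of the second block satisfies
$$s_t\ge e^\top z\ge\lambda s_{t-1}+K\|b\|\ge0,\qquad Q^\top z=Q^\top a^{(t-1)}+Kx^{(t)}.$$
Since the entries of $z$ have nonnegative sum, $\|z\|\le2\|\phi(z)\|_1=2\sqrt{m+1}\,s_t$. Also $\|a^{(t-1)}\|\le\sqrt{m+1}\,s_{t-1}\le2\sqrt{m+1}\,s_t$. Thus $K\|x^{(t)}\|\le4\sqrt{m+1}\,s_t$, and
$$\|D\|\,\|h^{(t)}\|\le\left(\frac{\|W\|}{\lambda}\,\eta+\frac{\|D\|\,(4\sqrt{m+1}\,\|F\|+1)}{K}\right)s_t.$$
For large $K$, independent of the input and of $t$, the bracket is at most $\eta$. ∎

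### A.2 Proof of Theorem 4.1

We recall the argument of [2]. Suppose an orthogonal matrix has leading block $DW'D^{-1}$, with $D$ positive diagonal and $\|W'\|<1$. On inputs bounded by $M$, the states of $(W',F,b,C)$ are uniformly bounded. A sufficiently negative bias then keeps all additional units at zero, and the URNN reproduces this network exactly on those inputs.

For nondiagonal $W$, apply this to (1) and let $M\to\infty$ to obtain $2n-1$ states. For diagonal $W$, the block triangular statement gives $n+1\le2n-1$ states.

To prove that statement, order the blocks so that $W$ is block upper triangular, with block sizes $n_1,\dots,n_q\le s$. Put $D_\tau=\operatorname{diag}(\tau^jI_{n_j})$ and $B=D_\tau WD_\tau^{-1}$. Let $K_j$ be the submatrix of $B$ formed by block rows $1,\dots,j$ and block columns $j,\dots,q$. As $\tau\to\infty$, every block of $K_j$ except $W_{jj}$ tends to zero. Hence $\|K_j\|<1$ for all $j$ when $\tau$ is large.

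We construct $n$ orthonormal columns in $\mathbb R^{n+s}$ that agree with $B$ on and above the block diagonal, working from the last block column to the first. Suppose the block columns after $j$ have been constructed. Let $Y$ be their part below block row $j$. It has $r=s+\sum_{i>j}n_i$ rows, and $Y^\top Y$ is the trailing principal block of $I-K_j^\top K_j$.

The matrix $I-K_j^\top K_j$ is positive semidefinite of order at most $r$. It is therefore the Gram matrix of some $[X'\ Y']$ with $r$ rows. Since $Y'$ and $Y$ have the same Gram matrix, $OY'=Y$ for some orthogonal $O$. Placing $OX'$ below the prescribed part of block column $j$ completes the step.

Extend these columns to an orthogonal matrix, and write its leading block as $D_\tau W_\tau D_\tau^{-1}$. Then $W_\tau$ agrees with $W$ on and above the block diagonal, and its other entries have magnitude at most $1/\tau$. So $W_\tau$ is eventually contractive, and
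$$\sup_t\|h_\tau^{(t)}-h^{(t)}\|\le\frac{\|W_\tau-W\|}{1-\|W_\tau\|}\,\sup_t\|h^{(t)}\|.$$
Apply the first paragraph with $W'=W_\tau$ and $M=\tau\to\infty$. ∎

## Appendix B. Converse Theorem Proofs

### B.1 Proof of Lemma 2.1

(a) The ranges of $P$ and $UQ$ intersect in dimension at least $p+q-N$. The contraction $P^\top UQ$ preserves norms on the preimage of this intersection under $UQ$.

(b) The rank bound is immediate. A $p\times q$ matrix with at least $k$ unit singular values is specified by a $k$-dimensional subspace of $\mathbb R^q$, an isometry from it into $\mathbb R^p$, and a linear map between the two orthogonal complements. Such matrices form a semialgebraic set of dimension at most
$$k(q-k)+\big(kp-\tfrac{k(k+1)}2\big)+(p-k)(q-k)=pq-\tfrac{k(k+1)}2.$$

For fixed $D_1,D_2$, the map $W\mapsto D_1WD_2$ is a linear surjection onto the matrices supported on the corresponding nonzero rows and columns. The set of $W$ giving $k$ unit singular values thus has codimension at least $k(k+1)/2$. Varying the $2n$ diagonal entries shows that
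$$\dim\{W:\kappa(W)\ge k\}\le n^2+2n-k(k+1)/2.$$
This is less than $n^2$ when $k\ge2\sqrt n$. ∎

### B.2 A general lower bound for equivalence

Let $k(W,F)$ be the largest $k\ge0$ with the following property. For every positive diagonal $\Lambda$, there is a $k$-dimensional subspace of $\mathbb R^m$ on which
$$\big\langle W\phi(Fx),\ \Lambda W\phi(-Fx)\big\rangle>0\qquad\text{for all }x\ne0.\tag{2}$$

**Proposition B.1.** *Let the target be nondegenerate, let $T\ge3$, and put $k=k(W,F)$. Every equivalent URNN satisfies:*

(a) $N\ge2n+k-\operatorname{rank}W$;

(b) $N\ge2n+k/2-\kappa(W)$, *provided that* $\operatorname{rank}F=n$.

*Proof.* Multiply all inputs by $\tau$, divide all outputs by $\tau$, and let $\tau\to\infty$. This shows that the networks remain equivalent when their biases and initial states are set to zero, and we do so. By taking a generic linear combination of the outputs, we may also assume that $C$ is a single row with no zero entry.

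**Step 1: Comparing the hyperplanes.** Let $Z$ be the set of units $a$ whose input row $G_a$ is zero. Group the other units into classes $A_c$ by the line spanned by $G_a$. For $c\le n$, let $A_c$ be the class of $f_c$, possibly empty for now. For each further class choose a representative row $f_c$, with $c>n$.

Write $G_a=\lambda_af_c$ on $A_c$, set $\lambda_a=0$ on $Z$, and let $S=\operatorname{diag}(\operatorname{sign}\lambda_a)$. For a vector $v$, write $v[c]$ and $v[Z]$ for the vectors obtained by zeroing all entries outside $A_c$ and $Z$, respectively.

Suppose that $r,p\in\mathbb R^N$ satisfy
$$r^\top\phi(Gx+p)=\sum_c\alpha_c\,\phi(f_cx+\beta_c)\quad\text{for all }x.\tag{3}$$
Substitute $2\phi(z)=|z|+z$. The functions $|f_cx+\beta|$ for distinct pairs $(c,\beta)$ bend on distinct hyperplanes, so they are linearly independent modulo affine functions. Hence, as signed measures on $\mathbb R$,
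$$\sum_{a\in A_c}r_a|\lambda_a|\,\delta_{p_a/\lambda_a}=\alpha_c\,\delta_{\beta_c}.$$
Comparing total masses, first moments, and then the remaining affine parts gives
$$r^\top S\lambda[c]=\alpha_c,\qquad r^\top Sp[c]=\alpha_c\beta_c,\tag{4}$$
$$r^\top\Big(Gx+\sum_cp[c]+2\phi(p[Z])\Big)=\sum_c\alpha_c(f_cx+\beta_c).\tag{5}$$

**Step 2: Locating $W$ inside $U$.** Let $g,h$ be the states of the two networks after a common input sequence of length one or two. Equality of the next output has the form (3), with $r=R^\top$ and $p=Ug$. Here $\alpha_i=C_i$ and $\beta_i=(Wh)_i$ for $i\le n$, and $\alpha_c=0$ otherwise. By (4), the vectors $u_i=SR^\top[i]/C_i$ satisfy
$$u_i^\top\lambda[i]=1,\qquad u_i^\top Ug=(Wh)_i.\tag{6}$$
They are nonzero and have disjoint supports.

Define
$$p(x)=U\phi(Gx),\qquad\beta(x)=W\phi(Fx),\qquad\Phi(x)=\sum_cp(x)[c]+\phi(p(x)[Z]),$$
$$L_c=\operatorname{span}\{\lambda[c],\ p(x)[c]:x\in\mathbb R^m\},\qquad V=\operatorname{range}G+\operatorname{span}\{\Phi(x):x\in\mathbb R^m\}.$$
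Put $\ell=\sum_c\dim L_c$. Note that $V\subseteq\bigoplus_cL_c\oplus V[Z]$.

For sequences of length one and two, (6) reads
$$u_i^\top p(x)=\beta_i(x),\qquad u_i^\top U\phi(Gx'+p(x))=\sum_{j\le n}W_{ij}\,\phi(f_jx'+\beta_j(x)).$$
The second identity again has the form (3), now in the variable $x'$ and with $r=U^\top u_i$. Apply (4) and (5), and extend by linearity. We obtain
$$u_i^\top US\xi=\begin{cases}W_{ic}\,u_c^\top\xi,&c\le n,\\0,&c>n,\end{cases}\qquad\text{for }\xi\in L_c,\tag{7}$$
$$u_i^\top U(\xi+\xi[Z])=\sum_{j\le n}W_{ij}\,u_j^\top\xi\qquad\text{for }\xi\in V.\tag{8}$$

**Step 3: Opposite inputs.** Let $\tilde u_j$ be the orthogonal projection of $u_j$ onto $L_j$. It is nonzero by (6). Let $\Pi$ be the orthogonal projector onto $\{\tilde u_1,\dots,\tilde u_n\}^\perp$. We claim that
$$\dim\Pi V\ge k.\tag{9}$$

Suppose not. Take the subspace in (2) for $\Lambda=\operatorname{diag}(\|\tilde u_j\|^{-2})$. The Borsuk–Ulam theorem [10] states that every continuous odd map $S^{k-1}\to\mathbb R^{k-1}$ has a zero. Applied to $\Pi(\Phi(x)-\Phi(-x))$, it gives a unit vector $x$ in that subspace with $\Pi\Phi(x)=\Pi\Phi(-x)$.

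For $a\in Z$ this says $\phi(p_a(x))=\phi(p_a(-x))$, which implies $p_a(x)p_a(-x)\ge0$. On the coordinates outside $Z$, it says
$$p(\pm x)=\zeta+\sum_{j\le n}\beta_j(\pm x)\,\tilde u_j/\|\tilde u_j\|^2$$
for a common vector $\zeta$ orthogonal to all $\tilde u_j$. Therefore
$$\langle p(x),p(-x)\rangle\ge\langle\beta(x),\Lambda\beta(-x)\rangle>0.$$
But $U$ is orthogonal, so $\langle p(x),p(-x)\rangle=\langle\phi(Gx),\phi(-Gx)\rangle=0$. This contradiction proves (9).

**Step 4: Proof of (a).** The vectors $U^\top\sum_i\alpha_iu_i$ with $\alpha^\top W=0$ form a space of dimension $n-\operatorname{rank}W$. By (7) and (8), this space is orthogonal to every $SL_c$ and to every $\xi+\xi[Z]$ with $\xi\in V$. Together these span at least $\ell+\dim V[Z]$ dimensions, because the spaces $SL_c$ vanish on $Z$. Hence
$$N\ge n-\operatorname{rank}W+\ell+\dim V[Z].$$
The space $\bigoplus_cL_c\oplus V[Z]$ contains both $V$ and the $n$-dimensional kernel of $\Pi$. So (9) gives $\ell+\dim V[Z]\ge n+k$, which proves (a).

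**Step 5: Proof of (b).** Let $V_0$ consist of the elements of $V$ supported on $Z$, and put $Y=\bigoplus_cSL_c\oplus V_0$. Then $\dim V\le\ell+\dim V_0=\dim Y$. By (7) and (8),
$$u_i^\top Uv=\sum_{j\le n}W_{ij}\,(S\tilde u_j)^\top v\qquad\text{for }v\in Y.$$

Let $P$ have columns $u_i/\|u_i\|$. Let the columns of $Q$ be an orthonormal basis of $Y$ beginning with the vectors $S\tilde u_j/\|\tilde u_j\|$. Then $P^\top UQ=[D_1WD_2\ \ 0]$ with $D_1,D_2$ diagonal. Lemma 2.1 gives
$$N\ge n+\dim Y-\kappa(W).\tag{10}$$

Call a class *simple* if $c\le n$ and $\dim L_c=1$. At most $\ell-n$ classes are not simple. For a simple class, $\lambda[c]$ is parallel to $\tilde u_c$.

Every $f_i$ is parallel to a row of $G$, so $\operatorname{rank}G\ge n$. Since $Gx=\sum_c(f_cx)\lambda[c]$, the elements of $\operatorname{range}G$ that vanish on all nonsimple classes form a space of dimension at least $n-(\ell-n)$. This space lies in $V\cap\ker\Pi$. By (9),
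$$k\le\dim V-2n+\ell\le2(\dim Y-n).$$
Together with (10), this proves (b). ∎

### B.3 Proofs of Theorems 3.2 and 3.3

Suppose $W$ has positive entries. Then (2) holds whenever $Fx$ is nonzero and has entries summing to zero, because $\phi(Fx)$ and $\phi(-Fx)$ are then both nonzero.

**Theorem 3.2.** Put $m'=\min\{m,n-1\}$, $W=\mathbf1\mathbf1^\top/(2n)$, $C=\mathbf1^\top$ and $b=0$. Choose the first $m'$ columns of $F$ generically in $\mathbf1^\perp$, and set the others to zero. Since $n\ge3$ and $m'\ge2$, the target is nondegenerate and $\operatorname{rank}F=m'$. Thus $k(W,F)\ge m'$, and Proposition B.1(a) gives $N\ge2n+m'-1$. ∎

**Theorem 3.3(a).** Choose a subspace that $F$ maps isomorphically onto $\mathbf1^\perp$. It shows that $k(W,F)\ge n-1$. Apply Proposition B.1(b) and Lemma 2.1(b). ∎

**Theorem 3.3(b).** By the same two results, it suffices to show that $k(W,F)\ge k:=\lfloor n/1000\rfloor$ with probability tending to one. This property is invariant under scaling $W$, so take its entries to be standard Gaussian.

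We use two standard estimates [11, 12], each of which fails with probability at most $e^{-t^2/2}$:

- For a standard Gaussian $r\times n$ matrix $\Gamma$ and a closed subset $K$ of the unit sphere, $\min_{v\in K}\|\Gamma v\|\ge\sqrt{r-1}-w(K)-t$. Here $w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$, with $g$ standard Gaussian.
- A standard Gaussian $k\times k$ matrix has norm at most $2\sqrt k+t$.

The nonnegative unit vectors have $w(K)\le\mathbb E\|\phi(g)\|\le\sqrt{n/2}$. Split the rows of $W$ into sets $I,J$ with $|J|=k$. The space $\ker W_I$ has dimension $k$ almost surely and is independent of $W_J$. With $t=0.13\sqrt n$ and $n$ large, the estimates give
$$\|W_Iv\|\ge0.16\sqrt n\,\|v\|\quad(v\ge0),\qquad\|W_Jz\|\le0.2\sqrt n\,\|z\|\quad(z\in\ker W_I).$$
There are at most $e^{0.008n}$ splits, and each fails with probability at most $2e^{-0.00845n}$. So both bounds hold for all splits with probability tending to one.

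Given $\Lambda$, let $J$ index its $k$ smallest diagonal entries, and put $\theta=\min_{i\in I}\Lambda_{ii}$. For nonzero $z\in\ker W_I$, set $a=W\phi(z)$ and $a'=W\phi(-z)$. Then $a_I=a'_I$, and one of $\phi(\pm z)$ has squared norm at least $\|z\|^2/2$. Also $a_ja_j'\ge-(a_j-a_j')^2/4=-(Wz)_j^2/4$. Therefore
$$\langle a,\Lambda a'\rangle\ge\theta n\|z\|^2\left(\frac{0.16^2}{2}-\frac{0.2^2}{4}\right)>0.$$
Since $F$ is onto, (2) holds on a subspace of dimension $k$. ∎

### B.4 Proof of Theorem 4.2

Rescale the target's states so that $\|f_i\|=1$. This preserves the hypotheses and $\kappa(W)$. Suppose an approximating sequence exists with $N\le2n-\kappa(W)-1$. We suppress the sequence index, and all limits are taken along this sequence.

For a history $\omega=(x^{(0)},\dots,x^{(t-1)})$ and next input $x$, write the next preactivations of the target and the URNN as $Fx+\beta(\omega)$ and $Gx+p(\omega)$. Let
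$$H_j(\omega)=\{x:f_jx+\beta_j(\omega)=0\}.$$

**Step 1: A countable set of histories.** In the unrestricted case put $B_t=\mathbb R^m$. In the bounded case with $b=0$, take open balls $B_t$ about the origin, with radii at most $M$. Let the radii increase fast enough that $H_j(\omega)$ meets $B_t$ for every $j$ and every $\omega\in B_0\times\dots\times B_{t-1}$.

By Fubini's theorem and causality, there are countable sets $\Omega_t$ of histories of length $t$, for $0\le t\le T$, with these properties:

- $\Omega_0$ consists of the empty history.
- For $t<T$, each $\omega\in\Omega_t$ has a set of continuations $x$, dense in $B_t$, with $(\omega,x)\in\Omega_{t+1}$.
- The outputs converge on all these histories.

Put $\gamma_a=\|G_a\|$. Pass to a subsequence on which each $\gamma_a$ is always zero or always positive. By diagonal extraction, we may assume in the latter case that $G_a/\gamma_a$ converges, and that $p_a(\omega)/\gamma_a$ converges in $[-\infty,\infty]$ for every chosen history.

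Let $A_j$ be the set of units with $G_a/\gamma_a\to\sigma_af_j$, where $\sigma_a=\pm1$. These sets are disjoint. Say that $a\in A_j$ *tracks $j$ after $\omega$* if $p_a(\omega)/\gamma_a\to\sigma_a\beta_j(\omega)$. Equivalently, its hyperplane converges to $H_j(\omega)$. Let $v_j(\omega)\in\mathbb R^N$ have entries $|G_af_j^\top|$ on these units and zero elsewhere.

**Step 2: Gradient jumps.** Fix $\omega\in\Omega_t$ with $t<T$. Let $r$ and $r_0$ be any sequences of vectors and scalars, possibly unbounded. Suppose that, at the chosen continuations $x$,
$$r^\top\phi(Gx+p(\omega))+r_0\ \longrightarrow\ \sum_j\alpha_j\phi(f_jx+\beta_j(\omega))+\alpha_0.$$
We claim that
$$r^\top v_j(\omega)\to\alpha_j\quad\text{for every }j.\tag{11}$$

Choose a closed ball in $B_t$, centered on $H_j(\omega)$, that misses every other target hyperplane and every other limiting hyperplane. Inside it, choose a small closed ball strictly on each side of $H_j(\omega)$. Eventually the function on the left is affine on each small ball. Its gradients there converge, because it converges on a dense subset.

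Only the tracking units contribute to the difference of the two gradients. Thus $\sum r_a\sigma_aG_a\to\alpha_jf_j$, with the sum over those units. Multiplying by $f_j^\top$ gives (11).

**Step 3: A common scale.** Apply (11) to the outputs. Since $C$ has no zero column, every $j$ is tracked by some unit after every chosen history of length less than $T$.

As $N<2n$, some class $A_{i_0}$ consists of a single unit $a_0$. This unit tracks $i_0$ after every such history. Multiply the URNN's state by a positive scalar, adjusting $G$, $d$, $R$ and the initial state, so that $\gamma_{a_0}=1$. This changes neither $U$ nor the outputs. Pass to a subsequence on which all $\gamma_a$ converge in $[0,\infty]$, and call $a$ *weak* if $\gamma_a\to0$.

Define
$$S_t=\{j:\text{ some fixed non-weak unit tracks }j\text{ after every }\omega\in\Omega_t\}.$$
Then $i_0\in S_t$ for all $t<T$. We will show that $|S_t|$ strictly decreases.

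Fix $t\le T-2$. For each $i\in S_{t+1}$, choose a unit $a=a(i)$ witnessing its membership. For $\omega\in\Omega_t$ and each chosen continuation $x$, tracking says that
$$\frac{\sigma_a}{\gamma_a}\big(U_a\phi(Gx+p(\omega))+d_a\big)\to\sum_jW_{ij}\phi(f_jx+\beta_j(\omega))+b_i.$$
By (11), $\sigma_aU_av_j(\omega)/\gamma_a\to W_{ij}$.

The rows $U_a/\gamma_a$ are bounded. We may therefore replace $v_j(\omega)$ by the vector $\bar v_j(\omega)$ obtained by zeroing its weak entries. Next take $j=i_0$. Since $\|\bar v_{i_0}(\omega)\|\le1$ and $W_{ii_0}\ne0$, the sequence $\gamma_a$ is bounded. Thus, for finite nonzero constants $\delta_i$,
$$U_{a(i)}\bar v_j(\omega)\to\delta_iW_{ij}\qquad(i\in S_{t+1},\ j\le n,\ \omega\in\Omega_t).\tag{12}$$
Taking $i=i_0$ shows that every $\bar v_j(\omega)$ has nonempty support. Its nonzero entries are eventually bounded away from zero.

**Step 4: Descent.** For $j\in S_t$, normalize one $\bar v_j(\omega)$ to obtain a unit vector $q_j$. The normalizing factor is bounded.

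For $j\notin S_t$, two histories give vectors $v,v'$ of the form $\bar v_j(\omega)$ with different nonempty supports. The indicator vectors of these supports are linearly independent. Moreover, $v$ and $v'$ arise from them by a common diagonal scaling that is bounded below. Hence there is a constant $c>0$ such that, eventually,
$$\|\mu v+\mu'v'\|\ge c\,(|\mu|+|\mu'|)\quad\text{for all }\mu,\mu'.$$
Put $q_j'=(v-v')/\|v-v'\|$, and complete it to an orthonormal basis $q_j',q_j$ of the span of $v,v'$. Both basis vectors have bounded coefficients in $v,v'$.

Since the classes $A_j$ are disjoint, we have constructed $2n-|S_t|$ orthonormal vectors. By (12), along a subsequence there are real numbers $\delta_j'$ with
$$U_{a(i)}q_j\to\delta_iW_{ij}\delta_j',\qquad U_{a(i)}q_j'\to0.$$

Compress $U$ to these columns and to the $|S_{t+1}|$ distinct rows $a(i)$. Up to zero rows and columns, the limit has the form $D_1WD_2$. Lemma 2.1(a) and continuity of singular values give
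$$\kappa(W)\ge|S_{t+1}|+2n-|S_t|-N.$$
Our assumption on $N$ now yields $|S_{t+1}|\le|S_t|-1$. Since $|S_0|\le n$ and $T\ge n+1$, it follows that $S_n$ is empty. This contradicts $i_0\in S_n$. ∎
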